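# Almost Sure Theory of Bayes Factors in Non-Ergodic Stochastic Differential Equations: How Many Individuals Are Needed?

Claude

*Autonomous unpublished manuscript*

## Abstract

Selecting time-dependent covariates in stochastic differential equations (SDEs) requires comparisons between nested models. The known exponential rates of the Bayes factor are zero when both models are correct, and covariates that multiply the drift can destroy ergodicity.

We consider $n$ independent individuals whose drift combines $p$ covariates with $q$ functions of the state. The covariates are arbitrary. Our only distributional assumption concerns the law of the process at one time. It holds for Gaussian linear equations and for square-root diffusions under a Feller condition, whether they are stable, critical or explosive.

For $n\ge q$ we prove that the log-Bayes factor in favour of superfluous terms is almost surely $-D_T/2+O(\log D_T)$, where $D_T$ is a non-random log-ratio of information determinants. The Bayes factor for a coefficient is almost surely consistent whenever any consistent test exists. The maximum likelihood estimator is strongly consistent as soon as the smallest eigenvalue of the Fisher information diverges, however slowly, so the Lai–Wei growth condition is not needed. The main tool is a new iterated logarithm bound for a single coordinate of a self-normalized vector martingale.

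The threshold $q$ is exact and does not depend on $p$. For every $n<q$ we construct a system in which the Bayes factor diverges in the wrong direction with probability one. For an affine drift, two individuals suffice, while with one individual every test may fail.

## 1. Introduction

When individuals are followed continuously in time, it is natural to describe each by an SDE whose drift responds to covariates. Extending the random effects models of Delattre et al. (2013), Maitra and Bhattacharya (2015a, 2015b) proposed the system

$$dX_i(t)=\phi_\xi(t)\,b_\beta(t,X_i(t))\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad i=1,\dots,n,\tag{1.1}$$

where $\phi_\xi$ is a linear combination of covariates. They asked whether the Bayes factor finds the right covariates and the right drift function. In the second article they argued that one individual observed on an expanding interval $[0,T]$ is not enough, and they derived exponential rates by letting $n$ increase as well.

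Two difficulties remain. First, the assumptions of that article make $b_\beta^2/\sigma^2$ asymptotically constant, which excludes the affine drifts used in its applications. With an affine drift, sign changes of $\phi_\xi$ can produce any succession of stable and explosive phases. Second, the exponential rate is zero when a correct model is compared with one containing a superfluous covariate.

The general theorem of Chatterjee et al. (2020) has the second limitation too. Finer expansions are known in probability when the normalized information converges (Eguchi and Masuda, 2018; Eguchi and Uehara, 2019). Related criteria for non-stationary models have been studied under growth or regularity conditions on the information (Pötscher, 1989; Wei, 1992; Phillips and Ploberger, 1996). The martingale argument of Doob (1949) needs no such conditions, but it leaves an unspecified null set of parameters.

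The obstacle is familiar from regression. With non-random regressors, least squares is strongly consistent when the smallest eigenvalue $\lambda_{\min}$ of the information diverges (Anderson and Taylor, 1976; Lai et al., 1979). When the regressors depend on past noise, as they do in an SDE, Lai and Wei (1982) require $\log\lambda_{\max}=o(\lambda_{\min})$ and show that this cannot be dropped in general. Likewise, general bounds for self-normalized vector martingales contain a log-determinant or a log-condition number (de la Peña et al., 2009; Whitehouse et al., 2023). Chen et al. (2026) show that no non-trivial scale-invariant bound holds in full generality beyond dimension one. These logarithmic terms can be as large as the whole penalty that the Bayes factor puts on a superfluous covariate.

In this article we show that the product structure of (1.1) removes the obstacle once there are as many individuals as functions of the state. Under a condition on the one-time marginals, we obtain an almost sure expansion of the Bayes factor at each given parameter value, and a necessary and sufficient condition for its consistency. No relation between the eigenvalues of the information is assumed. We also show that fewer individuals do not suffice.

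The closest earlier work in method is Tu et al. (2022), which builds on Simchowitz et al. (2018). Using small-ball estimates, they prove that a number of trajectories proportional to the dimension of the regressors restores the least squares error rate of independent data, even for unstable systems. Our estimates at a fixed time follow the same idea, with a threshold that is exact and free of the number of covariates. The main new step is the passage to all times. A union bound over time leaves an error governed by the fastest-growing direction of the information, which can overwhelm the evidence about a slowly learned coefficient. We bound the error in each coordinate in terms of the information about that coordinate alone.

Section 2 formalizes the problem, and Section 3 gives the assumptions and the martingale bound. Section 4 contains the main results, which Section 5 illustrates. Section 6 shows that $q$ individuals are needed, Section 7 treats random effects, and Section 8 concludes. The proofs are in the supplement, Sections S-1 to S-7.

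## 2. Formalization of the model selection problem

### 2.1 Covariates and drift functions

Let $z(t)\in\mathbb R^p$ be a vector of non-random covariates. Let $b=(b_1,\dots,b_q)^\top$ and $\sigma$ be known functions, and put $d=pq$. We observe on $[0,T]$ the solutions of

$$dX_i(t)=\theta^\top\{z(t)\otimes b(t,X_i(t))\}\,dt+\sigma(t,X_i(t))\,dW_i(t),\qquad X_i(0)=x^i,\tag{2.1}$$

where $W_1,\dots,W_n$ are independent Wiener processes. The true parameter is $\theta_0\in\mathbb R^d$, and $P$ and $E$ refer to it.

A *model* is a linear subspace $L\subset\mathbb R^d$. Choosing a set of covariates and a drift function $\beta^\top b$ in (1.1) gives the subspace of vectors $\xi\otimes\beta$ with $\xi$ supported on that set. Coordinate subspaces let each $b_k$ have its own covariates. Priors under which $\xi$ and $\beta$ are both unknown are discussed in Remark 7.

### 2.2 Form of the Bayes factor

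Put $\psi_i(t)=b(t,X_i(t))/\sigma(t,X_i(t))$ and $h_i=z\otimes\psi_i$. With $\mathbb I$ the identity matrix, define

$$M_T=\sum_{i=1}^n\int_0^Th_i\,dW_i,\qquad V_T=\sum_{i=1}^n\int_0^Th_ih_i^\top dt,\qquad J_T=\mathbb I+V_T .$$

By Girsanov's theorem, the likelihood ratio of $\theta=\theta_0+u$ to $\theta_0$ is

$$R_T(\theta)=\exp\left(u^\top M_T-\tfrac12u^\top V_Tu\right).$$

If solutions can leave the state space under $\theta$, this is the density on the event that they have not done so by time $T$. The Kullback–Leibler divergence is $\mathcal K_T(\theta)=\frac12u^\top (EV_T)u$.

Let $\pi_L$ be the standard Gaussian prior on $L$. Other prior variances are obtained by rescaling $z$. The Bayes factor of a model $\Lambda$ against a model $L$ is

$$B_T(\Lambda,L)=\frac{I_T(\Lambda)}{I_T(L)},\qquad I_T(L)=\int R_T(\theta)\,\pi_L(d\theta).$$

### 2.3 A key relation

For a non-negative definite matrix $A$, write $\|u\|_A^2=u^\top Au$ and $\operatorname{dist}_A(x,L)=\min_{y\in L}\|x-y\|_A$. Let $A^L$ be the restriction of this quadratic form to $L$, in an orthonormal basis, and let $y^L$ be the orthogonal projection of $y$ on $L$. For $L\subset\Lambda$ define

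$$\hat D_T(\Lambda,L)=\log\frac{\det J_T^\Lambda}{\det J_T^L},\qquad D_T(\Lambda,L)=\log\frac{\det EJ_T^\Lambda}{\det EJ_T^L},$$

where an empty determinant is one. If $A$ is positive definite and $L$ is a hyperplane of $\Lambda$ with unit normal $e\in\Lambda$, then

$$\frac{\det A^L}{\det A^\Lambda}=e^\top(A^\Lambda)^{-1}e,\qquad \operatorname{dist}_A^2(x,L)=\frac{(e^\top x)^2}{e^\top(A^\Lambda)^{-1}e}\quad(x\in\Lambda).\tag{2.2}$$

Adding one dimension at a time shows that $D_T$ is non-negative and non-decreasing.

Suppose $\theta_0\in\Lambda$. The posterior mean under $\Lambda$ is $\hat\theta_T=\theta_0+(J_T^\Lambda)^{-1}(M_T-\theta_0)^\Lambda$. On $\Lambda$, the function $R_T(\theta)e^{-|\theta|^2/2}$ is proportional to $\exp(-\frac12\|\theta-\hat\theta_T\|^2_{J_T})$. Integrating it over $\Lambda$ and over $L$ gives

$$2\log B_T(\Lambda,L)=\operatorname{dist}^2_{J_T}(\hat\theta_T,L)-\hat D_T(\Lambda,L).\tag{2.3}$$

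## 3. Requisite assumptions and results

We make the following assumptions.

**(H1)** The function $z$ is measurable and locally bounded. For an open interval $\mathfrak X$, the functions $b$ and $\sigma>0$ are continuous on $[0,\infty)\times\mathfrak X$ and Lipschitz in $x$ on compact subsets. Under $\theta_0$ the solutions never leave $\mathfrak X$.

**(H2)** There are constants $K\ge1$, $r>1$, $\alpha\in(0,1]$, $t_0\ge0$, and non-random positive definite matrices $\Sigma(t)$, measurable and locally bounded in $t$, with the following property. For $\eta_i(t)=\Sigma(t)^{-1/2}\psi_i(t)$, every $i$ and every unit vector $u\in\mathbb R^q$:

- (i) $E|u^\top\eta_i(t)|^{2r}\le K^r$ for $t\ge0$;
- (ii) $P\{(u^\top\eta_i(t))^2\le\epsilon\}\le K\epsilon^\alpha$ for $t>t_0$ and $\epsilon>0$.

**(H3)** $n\ge q$.

**Remark 1.** Assumption (H2) says nothing about dependence between different times. The matrices $\Sigma(t)$ may oscillate, grow at any rate and be arbitrarily ill-conditioned. No averages of the covariates need converge.

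Define

$$\bar J_T=\mathbb I+n\int_0^Tz(t)z(t)^\top\otimes\Sigma(t)\,dt.$$

We write $C$ for constants depending only on $d,K,r,\alpha$ and on upper bounds for $\|\bar J_{t_0}\|$ and $|\theta_0|$. We write $\zeta$ for non-negative random variables, not depending on time, such that $P(\zeta>x)\le Ce^{-x/C}$ for all $x\geq0$. Both may change from line to line.

**Lemma 2.** *Assume (H1)–(H3). After $K$ is replaced by a suitable constant $C$, the following hold for all $0\le t\le t'$, $\epsilon>0$ and $u\in\mathbb R^d$:*

$$P(J_t\succeq\epsilon\bar J_t)\ge1-K\epsilon^\alpha,\tag{R1}$$

$$\left[E\{u^\top(J_{t'}-J_t)u\}^r\right]^{1/r}\le K\,u^\top(\bar J_{t'}-\bar J_t)u.\tag{R2}$$

*In particular, $C^{-1}\bar J_t\preceq EJ_t\preceq C\bar J_t$.*

The next result is our main tool. It does not use the form of (2.1).

**Theorem 3.** *Let $M$ be a continuous local martingale in $\mathbb R^d$ with $M_0=0$, and let $J=\mathbb I+\langle M\rangle$. Suppose (R1) and (R2) hold for a non-random, continuous, non-decreasing $\bar J$ with $\bar J_0=\mathbb I$. For a unit vector $e$, put $s_t=e^\top J_t^{-1}e$ and $\bar s_t=e^\top\bar J_t^{-1}e$. Then almost surely, for all $t\ge0$,*

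$$\frac{(e^\top J_t^{-1}M_t)^2}{s_t}+\left|\log\frac{s_t}{\bar s_t}\right|\le\zeta+C\log\left(1+\log\frac1{\bar s_t}\right).\tag{3.1}$$

*The constants depend only on $d,K,r,\alpha$.*

The first term is the squared $t$-statistic of the coordinate $e$. While $\bar s_t$ halves once, other directions of $J_t$ may double any number of times, and they contribute nothing to the bound.

## 4. Convergence of the Bayes factor with respect to time when $n\ge q$

### 4.1 Main result

For a model $L$, put

$$\kappa_T=\operatorname{dist}^2_{J_T}(\theta_0,L),\qquad \bar\kappa_T=\operatorname{dist}^2_{EJ_T}(\theta_0,L)=\min_{\theta\in L}\{2\mathcal K_T(\theta)+|\theta-\theta_0|^2\}.$$

Both vanish when $\theta_0\in L$.

**Theorem 4.** *Assume (H1)–(H3). Let $L\subset\Lambda$ and $\theta_0\in\Lambda$. Write $D_T=D_T(\Lambda,L)$ and $\mathcal E_T=\zeta+C\log(1+D_T)$. Then almost surely, for all $T\ge0$,*

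$$\left|2\log B_T(\Lambda,L)-\kappa_T+D_T\right|\le\mathcal E_T+2\sqrt{\kappa_T\mathcal E_T}.\tag{4.1}$$

*If $\theta_0\notin L$, then also*

$$|\log(\kappa_T/\bar\kappa_T)|\le\zeta+C\log\{1+\log(\bar\kappa_T/\bar\kappa_0)\}.\tag{4.2}$$

The order of $\mathcal E_T$ cannot be improved. For $dX=\theta\,dt+dW$, $\theta_0=0$ and $L=\{0\}$, we have $2\log B_T+D_T=W(T)^2/(1+T)$. By the law of the iterated logarithm, this exceeds $\log D_T$ at arbitrarily large times.

Any two models $L_0$ and $L_1$, correct or not, can be compared by applying the theorem to each within $\Lambda=L_0+L_1+\mathbb R\theta_0$. For example, let $\theta_0\in L_0\setminus L_1$ and let $\bar\kappa_T$ refer to $L_1$. Then $B_T(L_1,L_0)\to0$ almost surely if $\bar\kappa_T\to\infty$ and $D_T(\Lambda,L_1)=O(\bar\kappa_T^{1-\epsilon})$ for some $\epsilon>0$.

### 4.2 A necessary and sufficient condition for consistency

**Theorem 5.** *Assume (H1)–(H3). Let $L\subsetneq\Lambda$ and $\theta_0\in\Lambda$. Suppose that either $\theta_0\in L$ or $L$ is a hyperplane of $\Lambda$.*

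*(i) If $D_T\to\infty$, then almost surely*

$$\begin{aligned}\log B_T(\Lambda,L)&=-\tfrac12D_T+O(\log D_T)&&\text{if }\theta_0\in L,\\ \log\log B_T(\Lambda,L)&=D_T+O(\log D_T)&&\text{if }\theta_0\notin L.\end{aligned}$$

*(ii) If $D_T$ is bounded, there is $\theta_1\in\Lambda$ such that exactly one of $\theta_0,\theta_1$ lies in $L$, and no family of tests between them has both error probabilities tending to zero.*

Thus the Bayes factor decides whether a coefficient is zero whenever any method can. The same condition governs estimation.

**Corollary 6.** *Assume (H1)–(H3) and $\theta_0\in\Lambda$. If $\lambda_{\min}(EV_T^\Lambda)\to\infty$, then almost surely $\lambda_T=\lambda_{\min}(V_T^\Lambda)\to\infty$, and both the posterior mean and the maximum likelihood estimator in $\Lambda$ have squared error*

$$O\left(\frac{\log\log\lambda_T}{\lambda_T}\right).$$

*Otherwise no estimator is consistent at all points of $\Lambda$.*

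### 4.3 Other priors

**Remark 7.** Suppose $\lambda_{\min}(EV_T^\Lambda)\to\infty$. Give each model $L\subset\Lambda$ a prior with a bounded density relative to $\pi_L$, continuous and positive at $\theta_0$ if $\theta_0\in L$. This multiplies $I_T(L)$ by the posterior mean of that density. The factor is bounded, and by Corollary 6 it has a positive limit when $\theta_0\in L$. Hence the consistency in Theorem 5(i) carries over to such priors, including compactly supported ones.

If $\xi$ and $\beta$ are both unknown, the prior lives on a curved set, and we obtain a first-order result. Let $\pi$ be any compactly supported prior, and put

$$F_T=-\log\int e^{-\|\theta-\theta_0\|_{J_T}^2/2}\,\pi(d\theta),\qquad Q_T=M_T^\top J_T^{-1}M_T.$$

The bound $2|u^\top M_T|\le\epsilon\|u\|^2_{J_T}+Q_T/\epsilon$ and Jensen's inequality give

$$\left|\log\int R_T\,d\pi+F_T\right|\le\epsilon F_T+\frac{Q_T}{2\epsilon}+O(1),\qquad0<\epsilon<1.$$

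By (S.5) below, $Q_T=O(\log(2+\log\det EJ_T))$ almost surely. Therefore $\log\int R_T\,d\pi\sim-F_T$ whenever $F_T$ grows faster than this iterated logarithm.

## 5. Illustration with special cases

**Lemma 8.** *Let the true drift be $a(t)+k(t)x$, with $a$ and $k$ locally bounded. Then (H2) holds in each of the following cases.*

*(i) $\sigma$ depends only on $t$, and $b_1,\dots,b_q$ are linearly independent polynomials in $x$.*

*(ii) $\mathfrak X=(0,\infty)$, $\sigma(t,x)=\sigma_0\sqrt x$, $b=(1,x)^\top$, and $\sigma_0^2/2<\inf a\le\sup a<\infty$.*

Neither case restricts the sign of $k(t)$. For the affine drift, the consistency condition can be read from the covariates alone.

**Corollary 9.** *Let $\sigma$ be constant, $b=(1,x)^\top$, $z$ bounded and $n\ge2$. Suppose that*

$$\lambda_{\min}\left(\int_0^Tz(t)z(t)^\top dt\right)\to\infty.\tag{5.1}$$

*Then for every $\theta_0\in\mathbb R^{2p}$ the maximum likelihood estimator is strongly consistent. Moreover, for each $j$, almost surely $B_T(\mathbb R^{2p},\{\theta_j=0\})$ tends to zero if $\theta_{0j}=0$ and to infinity otherwise. If (5.1) fails, no estimator is consistent on $\mathbb R^{2p}$.*

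*If instead $b$ is one known non-zero affine function, then under (5.1) the same conclusions hold in $\mathbb R^p$ already for $n=1$.*

As an example, consider two individuals started at zero, with

$$dX_i=\{\theta_1X_i+\theta_2z_2(t)\}\,dt+dW_i,\qquad\theta_0=(1,0),$$

where $\int_0^Tz_2^2\,dt$ diverges arbitrarily slowly. Here $\log\lambda_{\max}$ is of order $T$, so the Lai–Wei condition fails badly. The matrix $EJ_T$ is diagonal on this model. Theorem 5 shows that the Bayes factor for including $z_2$ is almost surely $(\int_0^Tz_2^2\,dt)^{-1/2+o(1)}$.

## 6. Inconsistency of the Bayes factor when $n<q$

**Theorem 10.** *Let $1\le n<q$. Take $z\equiv1$, $\sigma\equiv1$, $x^i=0$, $\theta_0=(1,0,\dots,0)^\top$ and*

$$b_k(t,x)=y\,(\tanh y)^{k-1},\qquad y=\frac x{1+t},\qquad k=1,\dots,q.$$

*Let $L$ and $\Lambda$ be spanned by the first $n$ and the first $n+1$ coordinate vectors, so that $\theta_0\in L$. Then (H1) and (H2) hold, $D_T=\log T+O(1)$, and $\lambda_{\min}(V_T^\Lambda)\to\infty$ almost surely. Nevertheless*

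$$\liminf_{T\to\infty}\frac{\log B_T(\Lambda,L)}{\log T}>0\quad\text{almost surely.}$$

The regressors become nearly collinear in a random direction that is determined by the noise. This mechanism also underlies the inconsistent least squares estimators of Lai and Wei (1982) and Phillips and Magdalinos (2013).

For the affine drift, the failure with one individual is shared by every method. The next result rests on the classical filtering identity for Brownian motion with a Gaussian random drift. Both of its models have the form (1.1).

**Theorem 11.** *Take $z(t)=(1,(1+t)^{-1})^\top$, $b=(1,x)^\top$, $\sigma\equiv1$ and $x^i=0$. Let $L_0$ consist of the drifts $cx/(1+t)$, the true one having $c=1$. Let $L_1$ consist of the constant drifts.*

*(i) If $n=1$, then $B_T(L_1,L_0)=T^{1/2+o(1)}$ almost surely. No family of tests is consistent both at $\theta_0$ and at every non-zero point of $L_1$.*

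*(ii) If $n\ge2$, then $\log B_T(L_1,L_0)=-T^{1+o(1)}$ almost surely.*

**Remark 12.** Maitra and Bhattacharya (2015b) call the single-equation Bayes factor inconsistent for a different reason, namely that the variance of $T^{-1}\log I_T$ does not vanish. Their theorem states only the upper bound $O(1)$. In their worked example $b/\sigma$ is constant, so $M_T$ is Gaussian with non-random covariance $V_T=O(T)$. For a compactly supported prior, $\log I_T$ is a Lipschitz function of $M_T$, uniformly in $T$. The Gaussian Poincaré inequality then shows that this variance is $O(1/T)$.

## 7. Convergence with respect to the number of individuals and time

Now consider independent groups $g=1,2,\dots$, each following a system (2.1). Every group has its own covariates, parameter, observation length $T_g$ and nested models $L^g\subset\Lambda^g$. For $q=1$ a group may be a single individual, which gives the random effects set-up of Maitra and Bhattacharya (2015b). Put

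$$\tilde B=\prod_{g=1}^NB_{T_g}(\Lambda^g,L^g),\qquad\bar D=\frac1N\sum_{g=1}^ND_{T_g}(\Lambda^g,L^g).$$

**Corollary 13.** *Suppose that every group satisfies (H1)–(H3) and has its true parameter in $L^g$. Suppose also that the quantities on which $C$ depends can be chosen the same for all groups. Then there is an almost surely finite $\zeta^*$ such that, for all $N$ and $T_1,\dots,T_N$,*

$$\left|\frac2N\log\tilde B+\bar D\right|\le\zeta^*+C\log(1+\bar D).$$

Hence $\log\tilde B\sim-N\bar D/2$ whenever $\bar D\to\infty$, with no relation required between $N$ and the observation lengths.

## 8. Summary and discussion

Under a condition on one-time marginals, $q$ individuals make the Bayes factor behave as it does in a regression with fixed design. Its penalty for superfluous terms is a non-random log-determinant, and its fluctuations are of iterated logarithm order. It is consistent for a coefficient exactly when some test is. With fewer individuals these conclusions can fail with probability one, although particular systems may of course need fewer.

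Two limitations should be noted. The sharp error in Theorem 4 is proved for linear models, while for curved models we have only Remark 7. Also, within the CKLS family $\sigma(x)=\sigma_0x^\gamma$, we have verified (H2) only for $\gamma=0$ and $\gamma=1/2$.

---

# Supplementary Material

## S-1. Proof of Lemma 2

For $u\in\mathbb R^d$ we have $u^\top h_i(t)=c(t)^\top\psi_i(t)$, where $c(t)$ is non-random and $c^\top\Sigma c=u^\top(zz^\top\otimes\Sigma)u$. So (R2) follows from (H2)(i) and Minkowski's inequality.

For (R1), let $0<\epsilon\le1$ and $t>t_0$. For a set $S$ of $q$ individuals, put

$$w_S(t)=\frac1q\,\lambda_{\min}\Big(\sum_{i\in S}\eta_i(t)\eta_i(t)^\top\Big).$$

Let $\ell_i$ be the distance from $\eta_i(t)$ to the span of the other $q-1$ vectors. Condition on those vectors and apply (H2)(ii) to a unit vector orthogonal to them. By independence, $P(\ell_i^2\le\epsilon)\le K\epsilon^\alpha$.

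The inverse of the matrix with columns $\eta_i(t)$, $i\in S$, has rows of lengths $1/\ell_i$; this is the negative second moment identity of Tao and Vu (2010). Thus $w_S\ge q^{-2}\min_i\ell_i^2$, and $P(w_S<\epsilon)\le q^3K\epsilon^\alpha$.

Let $\chi(t)$ be the proportion of sets $S$ with $w_S(t)<\epsilon$. Each individual belongs to a proportion $q/n$ of the sets, so averaging over $S$ gives

$$\sum_{i=1}^n\psi_i(t)\psi_i(t)^\top\succeq n\epsilon\{1-\chi(t)\}\Sigma(t),\qquad E\chi(t)\le q^3K\epsilon^\alpha.$$

For any $t\ge0$, set $G_t=\mathbb I+\bar J_t-\bar J_{t\wedge t_0}$ and $\Xi_t=\int_{t\wedge t_0}^t\chi\,d\bar J$. Then

$$J_t\succeq\epsilon(G_t-\Xi_t),\qquad E\operatorname{tr}(G_t^{-1}\Xi_t)\le dq^3K\epsilon^\alpha.$$

By Markov's inequality, $J_t\succeq\epsilon G_t/2$ outside an event of probability at most $2dq^3K\epsilon^\alpha$. Since $G_t\succeq\bar J_t/\|\bar J_{t_0}\|$, (R1) follows.

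The upper bound on $EJ_t$ comes from (R2). The lower bound comes from (R1) with $K\epsilon^\alpha=1/2$. ∎

## S-2. Two lemmas needed for Theorem 3

In this section and the next we assume only the hypotheses of Theorem 3. They are inherited by restrictions to subspaces, with the same constants. By (R2), $E\operatorname{tr}(\bar J_t^{-1}J_t)\le dK$, so

$$P(J_t\preceq\epsilon^{-1}\bar J_t)\ge1-dK\epsilon.\tag{S.1}$$

The first lemma is the key step. It shows that the random function $s_t$ is nearly constant between polynomially many non-random times, no matter how much $J$ grows in other directions.

**Lemma S1.** *Let $e\ne0$, $0\le T_0<T_1<\infty$ and $0<\epsilon\le1/2$. There is a non-random partition of $[T_0,T_1]$ into at most $\epsilon^{-C}$ intervals such that, with probability at least $1-\epsilon$, each of its intervals $[t,t']$ satisfies*

$$s_t-s_{t'}\le\epsilon\,\bar s_{T_0}.$$

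**Proof.** We use induction on $d$. For $0<\delta\le1/2$ we construct at most $\delta^{-C}$ intervals on which $s$ decreases by at most $6\delta\bar s_{T_0}$, outside an event of probability $C\delta^\alpha$. Taking $\delta$ to be a sufficiently high fixed power of $\epsilon$ then proves the lemma.

*Step 1: reduction to a distance.* Let $T_2$ be the first time in $[T_0,T_1]$ at which $\bar s_t=\delta^2\bar s_{T_0}$, and let $T_2=T_1$ if there is none. By (R1), outside probability $2K\delta^\alpha$,

$$s_{T_0}\le\bar s_{T_0}/\delta,\qquad s_{T_2}\le\bar s_{T_2}/\delta.$$

If $T_2<T_1$, then $s_{T_2}\le\delta\bar s_{T_0}$, so $[T_2,T_1]$ can be taken as one interval.

Put $H=1/\bar s_{T_2}$ and $v=H\bar J_{T_2}^{-1}e$. Then $e^\top v=1$ and $\|v\|^2_{\bar J_{T_2}}=H\le\delta^{-2}/\bar s_{T_0}$. By (2.2),

$$\rho_t:=s_t^{-1/2}=\min_{x\perp e}\|v-x\|_{J_t}.$$

For $T_0\le t\le t'$, the mean value theorem gives $s_t-s_{t'}\le2s_{T_0}^{3/2}(\rho_{t'}-\rho_t)$. With $\gamma=\delta^7$, it therefore suffices to partition $[T_0,T_2]$ so that on each interval

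$$\rho_{t'}-\rho_t\le3\sqrt{\gamma H}.\tag{S.2}$$

*Step 2: a first partition.* Cut $[T_0,T_2]$ into at most $m$ pieces, on each of which $\|v\|^2_{\bar J_t}$ increases by at most $H/m$. By (R2), the probability that $\|v\|^2_{J_t}$ increases by more than $\gamma H$ on some piece is at most $m\{K/(m\gamma)\}^r$. Since $r>1$, we can choose $m\le\delta^{-C}$ so that this is at most $\delta$.

By (S.1), outside probability $dK\delta$ we also have $J_c\preceq(m/\delta)\bar J_c$ at the left endpoint $c$ of every piece.

*Step 3: removal of one dimension.* Fix a piece $[c,c']$. Let $A_t$ and $\bar A_t$ be the restrictions of $J_t$ and $\bar J_t$ to $e^\perp$, and let $g$ be the projection of $J_cv$ on $e^\perp$. For $t\in[c,c']$ define

$$\tilde\rho_t^{\,2}=\min_{x\perp e}\left\{\|v-x\|^2_{J_c}+\|x\|^2_{J_t-J_c}\right\}=\|v\|^2_{J_c}-g^\top A_t^{-1}g.$$

The expression for $\rho_t^2$ is the same minimum with $\|v-x\|_{J_t-J_c}$ in place of $\|x\|_{J_t-J_c}$. The triangle inequality and Step 2 thus give

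$$|\rho_t-\tilde\rho_t|\le\|v\|_{J_t-J_c}\le\sqrt{\gamma H}.\tag{S.3}$$

If $d=1$, then $\tilde\rho$ is constant on the piece and (S.2) follows. This starts the induction.

Let $d>1$, and let $f_1,\dots,f_{d-1}$ be the columns of $\bar A_c^{1/2}$. They are non-random and satisfy $f_j^\top\bar A_c^{-1}f_j=1$. By Step 2,

$$g^\top\bar A_c^{-1}g=\sup_{0\neq x\perp e}\frac{(x^\top J_cv)^2}{\|x\|^2_{\bar J_c}}\le(m/\delta)^2H.$$

Expanding $g$ in the basis $(f_j)$ and using the Cauchy–Schwarz inequality, we get for $c\le t\le t'\le c'$

$$0\le\tilde\rho_{t'}^{\,2}-\tilde\rho_t^{\,2}\le(m/\delta)^2H\sum_{j=1}^{d-1}f_j^\top(A_t^{-1}-A_{t'}^{-1})f_j.$$

Apply the induction hypothesis to $(A,\bar A)$ on $[c,c']$, for each $f_j$, with $\epsilon_1=\gamma\delta^2/(dm^2)$. Take the common refinement of these partitions; by monotonicity, refinement preserves the bounds. On each resulting interval $\tilde\rho_{t'}^{\,2}-\tilde\rho_t^{\,2}\le\gamma H$, and hence $\tilde\rho_{t'}-\tilde\rho_t\le\sqrt{\gamma H}$. With (S.3), this gives (S.2).

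Over all pieces, the additional failure probability is at most $md\epsilon_1\le\delta$. The number of intervals is at most $1+md\epsilon_1^{-C}$, which is bounded by a fixed power of $1/\delta$. ∎

The second lemma applies the method of mixtures (de la Peña et al., 2009) at two fixed times.

**Lemma S2.** *Let $0\le t\le t'$ and $0<\omega\le1/2$. With probability at least $1-\omega$, simultaneously for all $u\in\mathbb R^d$,*

$$|u^\top(M_{t'}-M_t)|^2\le C\log(1/\omega)\left\{\|u\|^2_{J_{t'}-J_t}+\omega\|u\|^2_{J_{t'}}\right\}.$$

**Proof.** Put $N=M_{t'}-M_t$ and $U=J_{t'}-J_t$. For each $u$ we have $E\exp(u^\top N-\frac12u^\top Uu)\le1$. Integrate $u$ against a centred Gaussian law with non-random precision matrix $\Gamma$, and apply Markov's inequality. With probability at least $1-\omega/2$,

$$N^\top(\Gamma+U)^{-1}N\le\log\frac{\det(\Gamma+U)}{\det\Gamma}+2\log\frac2\omega .$$

Define $\epsilon$ by $2dK\epsilon^\alpha=\omega/2$, and take $\Gamma=\omega\epsilon\bar J_{t'}$. By (R1) and (S.1), outside probability $\omega/2$ we have $\epsilon\bar J_{t'}\preceq J_{t'}\preceq\epsilon^{-1}\bar J_{t'}$. Then $\Gamma\preceq\omega J_{t'}$, and the ratio of determinants is at most $\{2/(\omega\epsilon^2)\}^d$. The Cauchy–Schwarz inequality completes the proof. ∎

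## S-3. Proof of Theorem 3

Put $u_t=J_t^{-1}e$ and $\Delta_t=u_t^\top M_t$, so that $\|u_t\|_{J_t}^2=s_t$. For $t\le t'$, direct expansion gives

$$\begin{gathered}\Delta_{t'}-\Delta_t=u_{t'}^\top(M_{t'}-M_t)-(u_t-u_{t'})^\top M_t,\\ \|u_{t'}\|^2_{J_{t'}-J_t}+\|u_t-u_{t'}\|^2_{J_t}=s_t-s_{t'}.\end{gathered}\tag{S.4}$$

First consider a bounded interval $[T_0,T_1]$ with $\bar s_{T_1}\ge\bar s_{T_0}/2$. For $k\ge1$, let $\mathcal P_k$ consist of the points $T_0+j2^{-k}(T_1-T_0)$, $0\le j\le2^k$, and the division points from Lemma S1 for $\epsilon=2^{-1},\dots,2^{-k}$. These sets are non-random and increasing, and $|\mathcal P_k|\le2^{Ck}$. Put $\omega_k=2^{-k}(1+|\mathcal P_{k+1}|)^{-2}$, so that $\log(1/\omega_k)\le Ck$.

Let $\Omega_k$ be the event on which all of the following hold:

- (a) $s$ decreases by at most $2^{-k}\bar s_{T_0}$ between consecutive points of $\mathcal P_k$;
- (b) the inequality of Lemma S2 holds with $\omega_k$ for all pairs of times in $\mathcal P_{k+1}\cup\{0\}$;
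- (c) $s_{T_1}\ge2^{-k/2}\bar s_{T_1}$ and $s_{T_0}\le2^{k/2}\bar s_{T_0}$.

The two lemmas, (R1) and (S.1) give $P(\Omega_k^c)\le C2^{-\alpha k/2}$.

Suppose $\Omega_k$ occurs for every $k\ge k_0$. Let $\tau\in[T_0,T_1]$, and let $t_k$ be the largest point of $\mathcal P_k$ not exceeding $\tau$. Then $t_k\uparrow\tau$. For $k\ge k_0$, (a) and (c) give

$$s_{t_k}-s_\tau\le2^{1-k}\bar s_{T_1}\le2^{1-k/2}s_\tau,$$

and in particular $s_{t_k}\le3s_\tau$. Apply (b) to the pairs $(t_k,t_{k+1})$ and $(0,t_k)$, and use (S.4). This yields

$$(\Delta_{t_{k+1}}-\Delta_{t_k})^2\le Ck\,(s_{t_k}-s_{t_{k+1}}+\omega_ks_{t_{k+1}})\le Ck\,2^{-k/2}s_\tau .$$

The pair $(0,t_{k_0})$ gives $\Delta^2_{t_{k_0}}\le Ck_0s_\tau$. Since $\sum_k\sqrt k\,2^{-k/4}<\infty$ and $\Delta$ is continuous, we obtain $\Delta_\tau^2\le Ck_0s_\tau$. Also $|\log(s_\tau/\bar s_\tau)|\le Ck_0$, by (c) and monotonicity.

These bounds hold for all $\tau\in[T_0,T_1]$ outside an event of probability $C2^{-\alpha k_0/2}$. So the supremum over $[T_0,T_1]$ of the left side of (3.1) exceeds $x$ with probability at most $C_1e^{-x/C_1}$, where $C_1$ does not depend on the interval. By monotone convergence, the same holds on an unbounded interval on which $\bar s$ decreases by a factor of at most two.

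The intervals $\{t:2^{-j-1}\le\bar s_t\le2^{-j}\}$, $j\ge0$, cover $[0,\infty)$. Let $\zeta_j$ be the supremum on the $j$-th of them, taken as zero if it is empty, and put

$$\zeta=\sup_{j\ge0}\{\zeta_j-2C_1\log(1+j)\}^+.$$

Then $P(\zeta>x)\le C_1e^{-x/C_1}\sum_j(1+j)^{-2}$. On the $j$-th interval $j\log2\le\log(1/\bar s_t)$, and (3.1) follows. ∎

## S-4. Proofs of Theorem 4 and Corollary 13

**Theorem 4.** For a subspace $F$, put $Q(F,y)=(y^F)^\top(J_T^F)^{-1}y^F$. The vector $(J_T^L)^{-1}y^L$ is the $J_T$-orthogonal projection of $(J_T^\Lambda)^{-1}y^\Lambda$ on $L$. Hence

$$\operatorname{dist}^2_{J_T}\big((J_T^\Lambda)^{-1}y^\Lambda,L\big)=Q(\Lambda,y)-Q(L,y).$$

Choose subspaces $L=F_0\subset F_1\subset\dots\subset F_m=\Lambda$, each a hyperplane of the next. Apply Theorem 3 in $F_j$, with $e$ the unit normal to $F_{j-1}$. By (2.2), the first term of (3.1) is $Q(F_j,M_T)-Q(F_{j-1},M_T)$, and $\log(1/s_T)=\hat D_T(F_j,F_{j-1})$. By Lemma 2, $\log(1/\bar s_T)$ is within $C$ of $D_T(F_j,F_{j-1})$, which lies between $0$ and $D_T$. Summing over $j$ gives

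$$Q(\Lambda,M_T)-Q(L,M_T)+|\hat D_T-D_T|\le\zeta+C\log(1+D_T).\tag{S.5}$$

Since $J_T\succeq\mathbb I$, we have $Q(\Lambda,\theta_0)\le|\theta_0|^2$. The distance to $L$ is a seminorm. So $x_T=\operatorname{dist}_{J_T}(\hat\theta_T-\theta_0,L)$ satisfies $x_T^2+|\hat D_T-D_T|\le\mathcal E_T$, after enlarging $\zeta$ and $C$. The triangle inequality gives

$$|\operatorname{dist}^2_{J_T}(\hat\theta_T,L)-\kappa_T|\le x_T^2+2x_T\sqrt{\kappa_T},$$

and (4.1) follows from (2.3).

If $\theta_0\notin L$, let $F=L+\mathbb R\theta_0$. By (2.2), $\kappa_T=\bar\kappa_0\exp\hat D_T(F,L)$ and $\bar\kappa_T=\bar\kappa_0\exp D_T(F,L)$. Thus (4.2) follows from (S.5) for the pair $(F,L)$. ∎

**Corollary 13.** Average (4.1) over the groups and use the concavity of the logarithm. The variables $\zeta$ belonging to different groups are independent and have uniformly bounded second moments. By Kolmogorov's strong law, the supremum $\zeta^*$ of their running averages is almost surely finite. ∎

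## S-5. Proofs of Theorem 5 and Corollary 6

**Theorem 5.** If $\theta_0\in L$, part (i) is (4.1) with $\kappa_T=0$. Otherwise $\Lambda=L+\mathbb R\theta_0$, and (4.2) gives $\log\kappa_T=D_T+O(\log D_T)$. Then (4.1) gives $2\log B_T\sim\kappa_T$, which completes (i).

For (ii), choose $F\subset\Lambda$ in which $L$ is a hyperplane, with unit normal $e$. In both cases $\theta_0\in F$, and $D_T(F,L)$ is bounded. By (2.2) there are $v_T\in F$ with $e^\top v_T=1$ and $v_T^\top(EJ_T)v_T$ bounded. They are bounded because $EJ_T\succeq\mathbb I$. By monotonicity, any limit point $v$ as $T\to\infty$ satisfies $e^\top v=1$ and

$$\sup_Tv^\top(EV_T)v<\infty.\tag{S.6}$$

Choose $c$ so that exactly one of $\theta_0$ and $\theta_1=\theta_0+cv$ lies in $L$. By (S.6), both $v^\top M_T$ and $v^\top V_Tv$ converge almost surely to finite limits. Hence $R_T(\theta_1)$ has a strictly positive limit.

Let $\varphi_T\in[0,1]$ be the probability with which a test chooses $\theta_0$. If $E_{\theta_1}\varphi_T\to0$, then $E\{\varphi_TR_T(\theta_1)\}\le E_{\theta_1}\varphi_T\to0$. So $\varphi_T\to0$ in probability under $\theta_0$, and the test fails there. ∎

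**Corollary 6.** Work in $\Lambda$ and apply Theorem 3 to each vector of an orthonormal basis. Since $\bar s_T\to0$, we get $\log s_T\sim\log\bar s_T$ and

$$(e^\top J_T^{-1}M_T)^2=O\{s_T\log\log(1/s_T)\}.$$

Thus $\operatorname{tr}J_T^{-1}\to0$ and $\lambda_T\to\infty$. Now $s_T\le1/\lambda_T$, and $s\log\log(1/s)$ is increasing for small $s$. So $|J_T^{-1}M_T|^2$ has the stated order. The errors of the two estimators are $J_T^{-1}(M_T-\theta_0)$ and $V_T^{-1}M_T=(\mathbb I+V_T^{-1})J_T^{-1}M_T$, and they have the same bound.

If $\lambda_{\min}(EV_T^\Lambda)$ is bounded, compactness gives a unit vector $v\in\Lambda$ satisfying (S.6). As above, $\theta_0$ and $\theta_0+v$ cannot be distinguished consistently. ∎

## S-6. Proofs of Lemma 8 and Corollary 9

We first record a small-ball bound. Let $Y$ have a bounded density and a finite first absolute moment. Let $f$ be a polynomial of degree at most $m$, where $m\geq1$, whose coefficient vector has length one. Then

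$$P(|f(Y)|\le\epsilon)\le C'\epsilon^{1/(2m)},\qquad0<\epsilon\le1,\tag{S.7}$$

where $C'$ depends only on $m$ and the two bounds. Indeed, Remez's inequality states that $\sup_{[-\ell,\ell]}|f|\le(8\ell/|S|)^m\sup_S|f|$ for measurable $S\subset[-\ell,\ell]$. For $\ell\ge1$, the left side is bounded below by a positive constant depending on $m$. Take $\ell=\epsilon^{-1/(2m)}$ and $S=\{|f|\le\epsilon\}\cap[-\ell,\ell]$, and bound $P(|Y|>\ell)$ by Markov's inequality.

**Lemma 8.** Take $t_0=1$, and $\Sigma(t)=\mathbb I$ for $t\le1$. For $t>1$ it suffices to write $\psi_i=A(t)\tilde\eta_i$, where $A(t)$ is non-random of rank $q$ and $\tilde\eta_i$ satisfies the bounds of (H2). We then set $\Sigma=AA^\top$. Put $\Phi(t)=\int_0^tk$.

(i) Let $\tau(t)=\int_0^t\sigma^2e^{-2\Phi}$. Then

$$X_i(t)=\mu(t)+e^{\Phi(t)}\sqrt{\tau(t)}\,Y_i,\qquad Y_i\sim N\big(x^i/\sqrt{\tau(t)},\,1\big),$$

with $\mu$ non-random and common to all individuals. The means of the $Y_i$ are bounded for $t\ge1$. Take $\tilde\eta_i=(1,Y_i,\dots,Y_i^m)^\top$, where $m\ge1$ bounds the degrees of the $b_k$. Its moments are bounded, and (S.7) gives (H2)(ii). On $[0,1]$ the moments of $\psi_i$ are bounded.

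(ii) Let $\tau(t)=\frac14\sigma_0^2\int_0^te^{-\Phi}$. In the time scale $\tau$, the process $e^{-\Phi}X_i$ is a squared Bessel process with time-dependent dimension $4a/\sigma_0^2\in[\nu_1,\nu_2]$, where $\nu_1>2$. We use the additivity and comparison properties of these processes (Revuz and Yor, 1999, Chapters IX and XI).

By additivity, $Y=e^{-\Phi(t)}X_i(t)/\tau(t)$ is distributed as a $\chi^2_{\nu_1}$ variable plus an independent non-negative variable. So its density is bounded uniformly in $t$, and so is $EY^{-r}$ for a fixed $r\in(1,\nu_1/2)$. Comparison with dimension $\nu_2$ bounds $EY^r$ for $t\ge1$.

Take $\tilde\eta_i=Y^{-1/2}(1,Y)^\top$. Then (H2)(i) holds for $t>1$, and (H2)(ii) follows from (S.7) and

$$P(|u_1+u_2Y|\le\epsilon\sqrt Y)\le P(Y>1/\epsilon)+P(|u_1+u_2Y|\le\sqrt\epsilon).$$

For $t\le1$, compare with the squared Bessel processes of constant dimensions $\nu=\nu_1,\nu_2$ started at $x^i>0$. At time $\tau$ they have the law of $\tau\chi^2_{\nu+2N}$, where $N$ is Poisson with mean $x^i/(2\tau)$. This bounds the moments of orders $r$ and $-r$ on bounded time intervals. ∎

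**Corollary 9.** Let $u$ correspond to the drift $a^\top z+(c^\top z)x$. Then

$$u^\top(EV_T)u=\sigma^{-2}\sum_i\int_0^T\left[\{a^\top z+(c^\top z)EX_i\}^2+(c^\top z)^2\operatorname{Var}X_i\right]dt.$$

The true drift has bounded coefficients, so $\operatorname{Var}X_i(t)$ is bounded away from zero for $t\ge1$. Under (5.1), the second term diverges if $c\ne0$, and the first diverges if $c=0$ and $a\ne0$. By monotonicity and compactness of the unit sphere, $\lambda_{\min}(EV_T)\to\infty$. Now apply Lemma 8, Theorem 5 and Corollary 6.

If (5.1) fails, then $a^\top z$ is square integrable for some $a\ne0$. Taking $c=0$ shows that $\lambda_{\min}(EV_T)$ is bounded. For the last assertion, $q=1$ and $E\,b(X_1(t))^2$ is bounded away from zero for $t\ge1$. ∎

## S-7. Proofs of Theorems 10 and 11

**Theorem 10.** The functions $b_k$ are Lipschitz in $x$, so (H1) holds. Under $\theta_0$, the process $Y_i(t)=X_i(t)/(1+t)$ satisfies $dY_i=dW_i/(1+t)$. It converges to a standard normal variable $Z_i$.

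For $t\ge1$, both $Y_i(t)$ and $\tanh Y_i(t)$ have uniformly bounded densities. Also $u^\top\psi_i=Y_i\,f(\tanh Y_i)$, where $f$ is the polynomial with coefficient vector $u$. Applying (S.7) to both factors gives (H2) with $\Sigma=\mathbb I$. It follows that $EJ_T$ lies between constant multiples of $(1+T)\mathbb I$, so $D_T=\log T+O(1)$.

We can write $Z_i-Y_i(t)=\mathsf B_i(1/(1+t))$ for a Brownian motion $\mathsf B_i$. Apply the law of the iterated logarithm at zero, and the ergodic theorem to the stationary Ornstein–Uhlenbeck process $e^{w/2}\mathsf B_i(e^{-w})$. Almost surely,

$$T\{Y_i(T)-Z_i\}^2=O(\log\log T),\qquad\int_0^T(Y_i-Z_i)^2dt\sim\log T.\tag{S.8}$$

Let $g$ be a linear combination of the functions $y(\tanh y)^{k-1}$, and let $G$ be a primitive of $g$. Itô's formula gives

$$\int_0^Tg(Y_i)\,dW_i=(1+T)G(Y_i(T))-G(0)-\int_0^TG(Y_i)\,dt-\frac12\int_0^T\frac{g'(Y_i)}{1+t}\,dt.\tag{S.9}$$

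Here the left side means the corresponding linear combination of the $q$ stochastic integrals. By linearity, (S.9) holds simultaneously for all coefficients and all primitives. We may therefore choose

$$g(y)=y\prod_{j=1}^n(\tanh y-\tanh Z_j).$$

Its coefficient vector $u$ lies in $\Lambda$ and has $u_{n+1}=1$.

Put $\gamma_i=g'(Z_i)$. For individual $i$, take $G(y)=\int_{Z_i}^yg$, so that $G(y)=\{\gamma_i/2+o(1)\}(y-Z_i)^2$ as $y\to Z_i$. From (S.8) and (S.9),

$$u^\top M_T=-\Big\{\sum_i\gamma_i+o(1)\Big\}\log T,\qquad\|u\|^2_{J_T}=\Big\{\sum_i\gamma_i^2+o(1)\Big\}\log T.\tag{S.10}$$

The sum $\sum_i\gamma_i$ is a real analytic function of $(Z_1,\dots,Z_n)$. It is non-zero at $(1,0,\dots,0)$, and so it is non-zero almost surely.

Almost surely the $Z_i$ are distinct and non-zero. By the Vandermonde determinant, $J_T^L/T$ has a positive definite limit. Also $\operatorname{tr}V_T=O(T)$, so $|M_T|^2=O(T\log\log T)$. In the notation of Section S-4, this gives $Q(L,M_T-\theta_0)=O(\log\log T)$. By (2.2), $\hat D_T\le\log\|u\|^2_{J_T}=O(\log\log T)$. Now (2.3) and the Cauchy–Schwarz inequality give

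$$\begin{aligned}2\log B_T(\Lambda,L)&=Q(\Lambda,M_T-\theta_0)-Q(L,M_T-\theta_0)-\hat D_T\\&\ge\frac{\{u^\top(M_T-\theta_0)\}^2}{\|u\|^2_{J_T}}-O(\log\log T)=\left\{\frac{(\sum_i\gamma_i)^2}{\sum_i\gamma_i^2}+o(1)\right\}\log T.\end{aligned}$$

Finally, a non-zero $v\in\Lambda$ is either a multiple of $u$ or corresponds to a function that is non-zero at some $Z_i$. In both cases $v^\top V_Tv\to\infty$. By monotonicity and compactness, $\lambda_{\min}(V_T^\Lambda)\to\infty$. ∎

**Theorem 11.** Let $n=1$. By Itô's formula for $X(t)^2/(1+t)$, the true density relative to Wiener measure is

$$(1+T)^{-1/2}\exp\frac{X(T)^2}{2(1+T)}=\int e^{cX(T)-c^2T/2}\,\frac{e^{-c^2/2}}{\sqrt{2\pi}}\,dc.$$

So the true law is exactly the prior mixture of the laws in $L_1$, and $I_T(L_1)=1$. Suppose a test chooses $L_1$ with probability tending to one under every non-zero constant drift. By dominated convergence, it does so under $\theta_0$ as well.

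With $Z_1$ as in the preceding proof, $J_T^{L_0}\sim Z_1^2T$. Gaussian integration and the scalar law of the iterated logarithm give $2\log I_T(L_0)=-\log T+O(\log\log T)$. This proves (i).

For $n\ge2$, Lemma 8 shows that Theorem 4 applies with $\Lambda=L_0+L_1$. The matrix $EJ_T^\Lambda$ is diagonal, with both entries of order $T$. Thus $\bar\kappa_T$ for $L_1$ is of order $T$, and $D_T(\Lambda,L_j)=O(\log T)$ for $j=0,1$. It follows that $\log B_T(\Lambda,L_1)=T^{1+o(1)}$ and $\log B_T(\Lambda,L_0)=O(\log T)$, which proves (ii). ∎
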